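# Tight Bounds for Deterministic Greedy Algorithms on General Covering Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a greedy algorithm can approximate a covering integer program $\min\{c^Tx : Ax\ge b,\ x\le d,\ x\in Z_+^n\}$ with nonnegative data. Here *greedy* means a deterministic adaptive priority algorithm: it sees one column at a time, in an order it chooses adaptively, and its decisions are irrevocable. Let $A$ have $m$ rows and at most $\alpha$ nonzeros per column. Greedy achieves ratio $1+\ln\alpha$ on Set Cover, and Kolliopoulos and Young achieved $O(\log\alpha)$ on general programs by LP rounding. We prove the following.

(i) No greedy algorithm has a ratio below $\alpha$ for all $m$, even with unlimited computation and with $b,c,d$ all ones. Ratio $(1+o(1))\alpha$ is attainable.

(ii) For $2\le\alpha\le m$, the best greedy ratio is $\Theta(\min\{\alpha,\ \log\alpha+\log m/\log\log m\})$.

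The exponential loss in (i) is caused by the constraints $x\le d$. Without them the best greedy ratio is $\Theta(\log\alpha)$.

## 1. Introduction

This paper asks which of the known guarantees for covering integer programs can be obtained greedily. We first define the problem and the class of algorithms.

**Definition 1.1** *A* covering integer program (CIP) *consists of $A\in R_+^{m\times n}$, $b\in R_+^m$, $c\in R_+^n$ and $d\in\{1,2,\dots,\infty\}^n$. The goal is to minimize $c^Tx$ over the $x\in Z_+^n$ with $Ax\ge b$ and $x\le d$. Its* dilation *is the largest number of nonzeros in a column of $A$.*

The inequalities $x\le d$ are the *multiplicity constraints*. We view column $j$ as a supply of $d_j$ identical *items*.

**Definition 1.2** *A* greedy algorithm *is a deterministic algorithm that is given $m$, $b$ and a bound $\alpha$ on the dilation. Initially $x=0$ and all columns are open. In each round it chooses, as a function of everything it has seen, a total order on all conceivable column descriptions $(j,c_j,d_j,A_{\cdot j})$. It is shown the first open column of the instance in this order. It then either* accepts *one item, incrementing $x_j$, or closes the column permanently. A column also closes when $x_j=d_j$. The algorithm may stop at any time, and must stop with a feasible $x$ whenever the instance is feasible.*

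When $d$ is all ones this is the adaptive priority model of Borodin, Nielsen and Rackoff [3]. It contains the algorithms of Chvátal [8] and Dobson [9]. It does not restrict running time, so lower bounds in it are unconditional. Let $\rho(\alpha,m)$ be the infimum of the approximation ratios of greedy algorithms on CIPs with $m$ rows and dilation at most $\alpha$.

**Background.** For Set Cover, greedy has ratio $H(\alpha)=1+1/2+\dots+1/\alpha$ [8]. The extensions to CIPs by Dobson [9] and by Fisher and Wolsey [10] have guarantees that deteriorate with the range of the coefficients.

Kolliopoulos and Young [12] removed this dependence. They obtained ratios $O(\log m)$ and $O(\log\alpha)$ by rounding the knapsack cover relaxation of Carr et al. [5]. After improvements by Chen, Harris and Srinivasan [7] and by Chekuri and Quanrud [6], this approach gives $\ln\alpha+\ln\ln\alpha+O(1)$.

Koufogiannakis and Young [13] asked whether a fast greedy algorithm can give the dilation guarantee. The only lower bounds we know of for greedy algorithms are logarithmic and come from Set Cover. See Angelopoulos and Borodin [1], and Borodin, Cashman and Magen [2] for a related model.

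**Question 1:** Is there a greedy $O(\log\alpha)$-approximation for CIPs?

The weaker goal of a greedy $O(\log m)$-approximation is the last open problem in [12]. We ask for the whole tradeoff.

**Question 2:** How does the best greedy ratio depend on $\alpha$ and $m$?

**Our results.** We answer both questions for the algorithms of Definition 1.2.

The answer to Question 1 is no, by an exponential margin. Theorems 2.1 and 3.2 give
$$\alpha\ \le\ \sup_m\rho(\alpha,m)\ \le\ \alpha+O(\alpha^{3/4}\log\alpha).$$
The idea behind the lower bound is that multiplicity constraints hide how expensive a row is. The supply of cheap columns may run out one item short of the demand, and the algorithm learns this only after buying them all. It therefore works on rows of different value at different times. Afterwards, an interval coloring packs these rows into columns that the algorithm never had a reason to prefer.

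For Question 2, Corollary 4.1 gives, for $2\le\alpha\le m$,
$$\rho(\alpha,m)=\Theta\Big(\min\Big\{\alpha,\ \log\alpha+\frac{\log m}{\log\log m}\Big\}\Big).$$
The upper bounds are built on a simple greedy algorithm of ratio $2\min\{\alpha,H(m)\}$. Thus the $O(\log m)$ guarantee of [12] can be made greedy, and its $O(\log\alpha)$ guarantee cannot. Section 5 shows that the best ratio drops to $\Theta(\log\alpha)$ when there are no multiplicity constraints.

The lower bound concerns irrevocable, column-by-column decisions. It does not exclude combinatorial algorithms that preprocess the rows (Remark 5.1).

**Preliminaries.** Instances are feasible, and OPT is the integer optimum. Asymptotic bounds assume $\alpha\ge2$ and $m\ge16$. We use $j$ for items as well as columns, and $c(X)$ for the cost of a set of items. The *residual* $r_i$ is $b_i$ minus the coverage of row $i$ by accepted items. Row $i$ is *unmet* if $r_i>0$, and $U$ is the current set of unmet rows.

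Our algorithms begin by accepting zero-cost items as long as one covers part of an unmet row. They ignore zero-cost items from then on. They are described with a clock, and accept an item once a condition depending only on that item and on the history holds. Such an algorithm fits Definition 1.2: rank each conceivable column by the moment at which its next item would be accepted if nothing else were accepted first, and break ties by index.

For lower bounds we use the usual adversary for priority algorithms [1, 3]. It keeps a finite, shrinking *pool* of columns and always shows the algorithm its first choice in the pool. The final instance consists of the columns shown and those left in the pool. The algorithm's run on this instance coincides with its play against the adversary.

## 2. The Adversary Argument

Fix integers $\alpha\ge1$ and $L\ge5$, and set
$$K=\alpha L^4,\qquad m=K^L,\qquad N=Km.$$
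Let $\sigma_0=1$ and $\sigma_s=\sigma_{s-1}/K^s$ for $1\le s\le L$. By telescoping,
$$\sum_{u=1}^{s}(K^u-1)\sigma_u=1-\sigma_s. \tag{1}$$

Every row has demand 1. A *piece* is a pair $(i,s)$ of a row $i$ and a *level* $s\in\{1,\dots,L\}$. It stands for the entry $\sigma_s$ in row $i$. For each nonempty set of at most $\alpha$ pieces in distinct rows, the initial pool has $1/\sigma_L$ columns whose nonzero entries are exactly these pieces. Every column has $c_j=d_j=1$.

The adversary gives each row a level and marks it *live* or *retired*. Initially all rows are live at level 1. A piece $(i,s)$ is *live* if row $i$ is live at level $s$. Let $n(i,s)$ count the accepted columns containing $(i,s)$. A round goes as follows.

ADVERSARY ONE_SHORT $(\alpha,L)$

STEP 1: Delete from the pool every column that contains two live pieces, or contains a piece $(i,s)$ with $s$ below the level of row $i$.

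STEP 2: If the algorithm stops or the pool is empty, end. Otherwise show the algorithm its first choice, remove that column from the pool, and record the decision.

STEP 3: If a live piece now has $n(i,s)=K^s-1$, row $i$ *completes* level $s$. The completion is *light* if $\sum_u n(i,u)\le K^{s+1}/L$. If $s<L$, the completion is light, and the number of light completions of level $s$ is now a multiple of $K$, then *promote* row $i$ to level $s+1$. After any other completion, retire the row at level $s$.

A row entering level $s$ has $n(i,s)\le K^s/L<K^s-1$. This count grows by at most one per round, so it cannot skip the threshold of Step 3. A column that is shown has at most one live piece, so each round has at most one completion.

Let $\mathcal P$ be the final instance. Let $m_s$ be the number of rows that ever enter level $s$. Since $m_1=m$ and $m_{s+1}\le m_s/K$, we have $m_sK^s\le N$. We first bound the optimum.

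**Lemma 2.1** *$\mathcal P$ has a feasible solution of cost at most $(L/\alpha+2)N$.*

*Proof.* Fix a round, and let $e_s$ rows have entered level $s$ before it, with $e_{L+1}=0$. At least $Ke_{s+1}$ of these rows have completed level $s$. Hence
$$\sum_{i\text{ live}}K^{\text{level of }i}\ \le\ \sum_{s=1}^L K^s(e_s-Ke_{s+1})=Ke_1=N. \tag{2}$$

Let $\ell_i$ be the final level of row $i$. Let $J_i$ be the set of rounds in whose Step 1 the piece $(i,\ell_i)$ is live. This is a nonempty interval. Take $K^{\ell_i}$ copies of each $J_i$. There are at most $\sum_s m_sK^s\le LN$ intervals in all, and by (2) each round lies in at most $N$ of them. Coloring them in order of left endpoint partitions them into at most $N$ classes of pairwise disjoint intervals. Split each class into groups of size $\alpha$ and at most one smaller group. This gives at most $LN/\alpha+N$ groups.

A group determines a set of pieces $(i,\ell_i)$ in distinct rows. No two of them are ever live together, and none is ever below the level of its row. So Step 1 never deletes a column with this set of pieces, and all $1/\sigma_L$ such columns belong to $\mathcal P$. The same set arises from at most $K^L\le1/\sigma_L$ groups. We can therefore select a different column for each group. These columns give row $i$ coverage $K^{\ell_i}\sigma_{\ell_i}=\sigma_{\ell_i-1}$.

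For each promotion of a row $i$ from a level $s$, also select the $K^s-1$ accepted columns containing $(i,s)$. This adds at most $\sum_{s<L}m_{s+1}K^s\le LN/K\le N$ columns. By (1), the pieces $(i,s)$ with $s<\ell_i$ give row $i$ the missing coverage $1-\sigma_{\ell_i-1}$. ∎

In particular $\mathcal P$ is feasible, so the algorithm ends with every row met. Next we bound its cost.

**Lemma 2.2** *The algorithm accepts at least $(L-4)N$ columns.*

*Proof.* Let it accept $G$ columns. We may assume $G\le LN$. Let $p_s$ be the number of light completions of level $s$.

Consider a row $i$ that enters level $s$ and has no light completion of it. We claim that more than $K^{s+1}/L$ accepted columns have a piece in row $i$. If the row completes level $s$, this is the definition of light. Otherwise $n(i,u)\le K^u-1$ at the end for every $u\le s$. (For $u<s$ this holds because Step 1 deleted the remaining columns containing $(i,u)$ after the promotion.) The row is met, so by (1) some $u>s$ has $n(i,u)\ge K^u\ge K^{s+1}$. This proves the claim.

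The accepted columns contain at most $\alpha LN$ pieces. So there are at most $\alpha L^2N/K^{s+1}=N/(L^2K^s)$ such rows, and
$$p_sK^s\ge m_sK^s-N/L^2.$$
For $s<L$ we have $m_{s+1}=\lfloor p_s/K\rfloor$ and $K^{s+1}\le N/K\le N/L^2$. Therefore
$$m_{s+1}K^{s+1}\ge p_sK^s-N/L^2.$$
Starting from $m_1K=N$, these inequalities give $p_sK^s\ge(1-2/L)N$ for every $s\le L$.

If row $i$ completes level $s$, then at least $K^s-1-K^s/L\ge(1-2/L)K^s$ columns containing $(i,s)$ were accepted while that piece was live. A column has at most one live piece when it is accepted, so none is counted twice. Thus
$$G\ge\sum_{s=1}^L p_s(1-2/L)K^s\ge L(1-2/L)^2N\ge(L-4)N.\qquad∎$$

Dividing the two bounds gives the main lower bound.

**Theorem 2.1** *Let $\alpha\ge1$ and $L\ge5$ be integers. For every greedy algorithm there is a CIP with $(\alpha L^4)^L$ rows, dilation at most $\alpha$, and $b,c,d$ all ones, on which its cost is at least*
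$$\alpha\cdot\frac{L-4}{L+2\alpha}\cdot\mathrm{OPT}.$$
*In particular, $\sup_m\rho(\alpha,m)\ge\alpha$.*

### Bounds depending on the number of rows

Adding rows of demand zero shows that a lower bound persists when $m$ grows. We also need a logarithmic bound for Set Cover. Bounds of this order are known [1, 2], and we include a short proof for our model.

**Lemma 2.3** *For $2\le\alpha\le m$, every greedy algorithm has ratio at least $\frac12\log_2\alpha$ on Set Cover. This holds whether all $d_j$ are $1$ or all are $\infty$.*

*Proof.* Let $k=\lfloor\log_2\alpha\rfloor$. The rows are the points of $\mathbb F_2^k$, and the pool consists of all affine hyperplanes, at unit cost. Further copies of an accepted hyperplane are useless, so we disregard rounds that show them. After each of the first $k-1$ acceptances, delete the unseen hyperplanes whose normal is in the span of the accepted normals.

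The first $k$ hyperplanes shown then have independent normals, so they leave a point uncovered. Until the $k$-th is shown the pool contains a complementary pair, so the algorithm cannot stop. Suppose it closes one of these $k$ hyperplanes, $S$, without accepting it. The adversary then keeps only the complement of $S$ in the pool. The instance is feasible, but by independence some point of $S$ lies in no accepted hyperplane, and the algorithm fails.

Hence the algorithm accepts all $k$ and at least one more. The $k$-th hyperplane and its complement form a cover of cost 2. ∎

**Corollary 2.1** *For $2\le\alpha\le m$, $\rho(\alpha,m)=\Omega(\min\{\alpha,\ \log\alpha+\log m/\log\log m\})$.*

*Proof.* Let $a=\min\{\alpha,\lfloor\ln m/(40\ln\ln m)\rfloor\}$. If $a\ge1$, apply Theorem 2.1 with dilation $a$ and $L=8a$. It uses at most $(8a)^{40a}\le m$ rows and gives ratio at least $2a/5$. Take the larger of this bound and that of Lemma 2.3. ∎

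## 3. A greedy algorithm based on knapsack covers

All our upper bounds use the following procedure. Each row bids on items as in the primal-dual algorithm of Carnes and Shmoys [4] for Minimum Knapsack. A row withdraws its outstanding bids when it is met, as in dual-fitting descriptions of greedy algorithms [11]. The parameters are a speed $v_i>0$ for each unmet row and a deadline $\theta\le\infty$. Some items may have been accepted before the call.

ALGORITHM BID $(v,\theta)$

STEP 0: Set $t:=0$ and all bids $o_{ij}:=0$.

STEP 1: Advance $t$. For each $i\in U$ and each unaccepted item $j$, raise $o_{ij}$ at rate $v_i\min\{1,A_{ij}/r_i\}$.

STEP 2: Whenever an unaccepted item has $\sum_{i\in U}o_{ij}=c_j$, accept it and update $r$ and $U$. Continue until $U=\emptyset$ or $t=\theta$.

Let $T_i$ be the length of time for which row $i$ is unmet during the call.

**Lemma 3.1** *At every time $t>0$ of the call:*

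*(a) $\sum_{i\in U}o_{ij}\le c_j$ for every item $j$, accepted or not.*

*(b) If $i\in U$ and a set $X$ of items has $\sum_{j\in X}A_{ij}\ge b_i$, then $\sum_{j\in X}o_{ij}\ge v_it$.*

*(c) If $i\in U$ and a set $S$ of items has $\sum_{j\in S}o_{ij}\ge v_it$, then $\sum_{j\in S}A_{ij}\ge r_i$.*

*Moreover:*

*(d) The items accepted during the call cost at most $2\sum_iv_iT_i$.*

*Proof.* (a) The bids on an item freeze when their sum over $U$ reaches its cost, and $U$ only shrinks.

(b) At each moment the unaccepted items of $X$ have total size at least $r_i$ in row $i$. So the bids of $i$ on them grow at total rate at least $v_i$. This is the knapsack cover inequality of [5].

(c) Residuals never increase, so $o_{ij}\le v_it\,A_{ij}/r_i$ for the current $r_i$. Sum over $S$.

(d) Charge each accepted item to the rows that were unmet just before its acceptance, according to their bids. Row $i$ pays at most $v_iT_i$ for the item that meets it, if there is one. The other items it pays for leave it unmet. So at each moment, those among them not yet accepted have total size below $r_i$, and the bids of $i$ on them grow at total rate below $v_i$. Row $i$ therefore pays at most $v_iT_i$ for them. ∎

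By (a) and (b), if $X$ meets the demand of every row in a set $U'\subseteq U$, then
$$t\sum_{i\in U'}v_i\le c(X). \tag{3}$$

**Theorem 3.1** *BID$(\mathbf 1,\infty)$ is a greedy algorithm of ratio at most $2\min\{\alpha,H(m)\}$. It can be run with $O(mn(m+n))$ arithmetic operations.*

*Proof.* Let $X$ be optimal. By (3), the $k$-th largest $T_i$ is at most $\mathrm{OPT}/k$. Also by (3), $T_i$ is at most the cost of the items of $X$ with $A_{ij}>0$, so $\sum_iT_i\le\alpha\,\mathrm{OPT}$. Now apply (d).

The unaccepted items of a column have equal bids. They can be accepted in one batch, which ends when the column is exhausted or a row is met. There are at most $m+n$ batches, each computed with $O(mn)$ operations. ∎

### The leading constant

The factor 2 in (d) comes from the last item of each row. Capping the bids removes it asymptotically, which shows that the constant in Theorem 2.1 is sharp.

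**Theorem 3.2** *For all $m$, $\rho(\alpha,m)\le\alpha+O(\alpha^{3/4}\log\alpha)$.*

*Proof.* By Theorem 3.1 we may assume $\alpha\ge16$. Let $\delta=\alpha^{-1/4}$ and run BID$(\mathbf 1,\infty)$ with the rate changed to $\min\{\delta,A_{ij}/r_i\}$. Part (a) still holds. Part (b) holds with $\delta t$ in place of $t$, so the algorithm terminates. The proof of (d) bounds the cost by $(1+\delta)\sum_iT_i$.

Let $X$ be optimal. Call an unaccepted item *large* for an unmet row $i$ if $A_{ij}>\delta r_i$. It stays large until it is accepted or the row is met. Each moment before $T_i$ is of at least one of three kinds for row $i$.

1. No item of $X$ is large. Then the bids of $i$ on $X$ grow at total rate at least 1. Every bid satisfies $o_{ij}\le c_j$, so these moments have total length at most $\alpha\,\mathrm{OPT}$ over all rows.
2. Some large item of $X$ is later accepted, no later than the item that meets $i$. The bid of $i$ on it grows at rate $\delta$ and counts toward its cost. These moments have total length at most $\mathrm{OPT}/\delta$ over all rows.
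3. Some large item of $X$ is still unaccepted just after $i$ is met. These moments form an interval ending at $T_i$, and one item $j(i)\in X$ is large throughout it.

Call row $i$ *slow* if this last interval is longer than $\delta T_i$. The rows that are not slow have $\sum T_i\le(\alpha+1/\delta)\mathrm{OPT}/(1-\delta)$.

Fix $j\in X$ and consider the at most $\alpha$ slow rows with $j(i)=j$. For $z>0$, those with $T_i\in((1-\delta/2)z,\,z]$ are unmet at time $(1-\delta/2)z$. Item $j$ has been large for each of them since time $(1-\delta)z$ or earlier. So each has then bid at least $\delta^2z/2$ on $j$, and by (a) their $T_i$ sum to at most $2c_j/\delta^2$. In particular every slow row with $j(i)=j$ has $T_i\le2c_j/\delta^2$.

The range $[c_j/\alpha,\,2c_j/\delta^2]$ is covered by $O(\delta^{-1}\log\alpha)$ intervals of the above form. The rows with $T_i<c_j/\alpha$ contribute at most $c_j$. Summing over $j$, the slow rows have $\sum T_i=O(\delta^{-3}\log\alpha)\,\mathrm{OPT}$. Adding the two bounds and multiplying by $1+\delta$ proves the theorem. ∎

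## 4. A matching guarantee for every number of rows

It remains to achieve ratio $O(\log\alpha+\log m/\log\log m)$. By Lemma 3.1(b) and (c), the bids of a row define a new covering constraint. Every feasible solution satisfies it, and satisfying it with new items meets the row. We work on these constraints with exponential weights, in the manner of [14, 15]. This fails for a row whose optimal items are being used up, which is what the adversary of Section 2 exploits. However, each optimal item can be used up only once.

Let $R=\max\{e,(\ln m)^{1/4}\}$ and $\lambda=\ln R\ge1$. The algorithm runs one phase for each integer $k$, in increasing order, until $U=\emptyset$. Nothing is accepted while $\alpha R^{k+2}$ is below the least positive cost, so the process is well defined.

ALGORITHM PHASED_BID, phase $k$, with $\theta=R^k$

STEP 1: Run BID$(\mathbf 1,\theta)$. For each row still unmet, set $z_i:=0$ and $a_{ij}:=o_{ij}/\theta\in[0,1]$ for all items $j$.

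STEP 2: Advance a clock $\tau$ from 0 to 2. Row $i\in U$ has weight $w_i=\theta R^{\tau-z_i}$. Whenever an unaccepted item has $\sum_{i\in U}w_i(1-R^{-a_{ij}})=\lambda c_j$, accept it, add $a_{ij}$ to each $z_i$, and update $U$.

Throughout Step 2, every unaccepted item satisfies
$$\sum_{i\in U}w_i(1-R^{-a_{ij}})\le\lambda c_j. \tag{4}$$
At the start this follows from Lemma 3.1(a) and $1-R^{-a}\le\lambda a$. The acceptance rule preserves it. By Lemma 3.1(c) an unmet row has $z_i<1$, so
$$\theta R^{\tau-1}<w_i\le\theta R^2\qquad(i\in U). \tag{5}$$

Let $W_k$ be the largest value of $W=\sum_{i\in U}w_i$ during Step 2 of phase $k$. Set $W_k=0$ if all rows are met before that step.

**Lemma 4.1** *The cost of PHASED_BID is at most $5\sum_kW_k$.*

*Proof.* Let $u_k$ rows be unmet when phase $k$ begins. Applying (5) at the end of the previous phase gives $R^ku_k\le W_{k-1}$. Step 1 costs at most $2R^ku_k$ by Lemma 3.1(d). In Step 2, $W$ starts at no more than $R^ku_k$ and grows at rate $\lambda W$. It drops by at least $\lambda c_j$ when item $j$ is accepted. So Step 2 costs at most $R^ku_k+2W_k$, and the phase costs at most $3W_{k-1}+2W_k$. ∎

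Fix an optimal set of items $X$. Let $X_k$ be the set of its items accepted in phase $k$, and let
$$Z_k=\{j\in X:\ c_j/(\alpha R^2)<R^k<R^2c_j\}.$$

**Lemma 4.2** *$W_k\le2R^2c(X_k)+4\,\mathrm{OPT}+4\lambda\,c(Z_k)$.*

*Proof.* Let $Y$ be the set of items of $X$ still unaccepted at the end of phase $k$. Fix a moment of Step 2. Items accepted before the phase have $a_{ij}=0$. So Lemma 3.1(b) gives $\sum_{j\in X_k\cup Y}a_{ij}\ge1$ for each $i\in U$.

By Lemma 3.1(a), at most $2c(X_k)/\theta$ rows of $U$ have $\sum_{j\in X_k}a_{ij}\ge1/2$. By (5) their total weight is at most $2R^2c(X_k)$. The other rows have $\sum_{j\in Y}a_{ij}>1/2$. Their total weight is thus at most $2\sum_{j\in Y}\Lambda_j$, where $\Lambda_j=\sum_{i\in U}w_ia_{ij}$.

Let $j\in Y$. Since $\min\{y,1\}\le2(1-e^{-y})$ for $y\ge0$, inequality (4) gives
$$\sum_{i\in U}w_i\min\{\lambda a_{ij},1\}\le2\lambda c_j. \tag{6}$$
Hence $\Lambda_j\le2\lambda c_j$. It remains to show that $\Lambda_j\le2c_j$ when $j\notin Z_k$.

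If $\theta\le c_j/(\alpha R^2)$, then $\Lambda_j\le\alpha\theta R^2\le c_j$, because $a_{ij}>0$ only when $A_{ij}>0$. If $\theta\ge R^2c_j$, then (5) gives $w_i>Rc_j\ge2\lambda c_j$ for every $i\in U$. So no minimum in (6) equals 1, and (6) reads $\Lambda_j\le2c_j$. ∎

**Theorem 4.1** *PHASED_BID is a greedy algorithm of ratio $O(\log\alpha+\log m/\log\log m)$.*

*Proof.* If $R^k>\mathrm{OPT}$, then by (3) no row survives Step 1, and $W_k=0$. By (5), $W_k\le mR^{k+2}$. So the phases with $R^k\le\mathrm{OPT}/(mR^2)$ contribute at most $2\,\mathrm{OPT}$ to $\sum_kW_k$.

At most $3+(\ln m)/\lambda$ phases remain. An item of $X$ lies in at most one $X_k$ and in at most $5+(\ln\alpha)/\lambda$ of the sets $Z_k$. By Lemma 4.2,
$$\sum_kW_k\le\Big(14+2R^2+\frac{4\ln m}{\lambda}+20\lambda+4\ln\alpha\Big)\mathrm{OPT}.$$
Here $R^2=O(\sqrt{\log m})$ and $\lambda=\Theta(\log\log m)$. Lemma 4.1 completes the proof. ∎

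Together with Corollary 2.1 and Theorem 3.1, this answers Question 2.

**Corollary 4.1** *For $2\le\alpha\le m$, $\rho(\alpha,m)=\Theta(\min\{\alpha,\ \log\alpha+\log m/\log\log m\})$.*

## 5. Programs without multiplicity constraints

When supplies are unlimited, one accepted item can reveal the approximate cost of a row. This defeats the adversary.

**Theorem 5.1** *On CIPs with all $d_j=\infty$ and $2\le\alpha\le m$, the best greedy ratio is $\Theta(\log\alpha)$.*

*Proof.* The lower bound is Lemma 2.3. For the upper bound, discard the rows that are met once the zero-cost items have been accepted. For the other rows let $\bar A_{ij}=\min\{1,A_{ij}/b_i\}$.

ALGORITHM PROBE_AND_BID

STEP 1: Mark all rows *searching* and advance a clock $t$ from 0. A searching row $i$ offers $t\min\{1,\alpha\bar A_{ij}\}$ to column $j$. When the offers to a column reach $c_j$, accept one of its items. Each row that offered it at least $c_j/(2\alpha)$ stops searching and sets $v_i:=t$.

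STEP 2: When no row is searching, run BID$(v,\infty)$.

Let $V=\sum_iv_i$. At each acceptance in Step 1 the rows that stop supply at least half of the cost, and each offers at most its $v_i$. So Step 1 costs at most $2V$.

Fix a column $j$. It never runs out, so the total offer to it never exceeds $c_j$. A row with $\alpha\bar A_{ij}<1$ therefore has $v_i\bar A_{ij}\le c_j/\alpha$. Among the rows with $\alpha\bar A_{ij}\ge1$, the $h$-th largest $v_i$ is at most $c_j/h$. Hence $\sum_iv_i\bar A_{ij}\le(1+H(\alpha))c_j$. An optimal integer solution $x^*$ has $\sum_j\bar A_{ij}x_j^*\ge1$ for each $i$, and so $V\le(1+H(\alpha))\mathrm{OPT}$.

If row $i$ stopped searching at column $j$, then $c_j\le2\alpha^2v_i\bar A_{ij}$. So $\lceil1/\bar A_{ij}\rceil$ items of that column meet the row at cost at most $4\alpha^2v_i$. By (3), $T_i\le4\alpha^2$ in Step 2. Applying (3) again, now to an optimal solution,
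$$\sum_iv_iT_i\le\int_0^{4\alpha^2}\min\{V,\mathrm{OPT}/t\}\,dt\le V+\ln(4\alpha^2)\,\mathrm{OPT}.$$
Lemma 3.1(d) completes the proof. ∎

**Remark 5.1** *With multiplicity constraints, what a greedy algorithm lacks is one number per row. Suppose it is told the optimal cost $v_i$ of meeting row $i$ alone. Then $\sum_iv_i\le\alpha\,\mathrm{OPT}$, and (3) gives $T_i\le1$ in BID$(v,\infty)$. The same integral, taken over $[0,1]$, bounds the ratio by $2(1+\ln\alpha)$. Computing these numbers beforehand is outside Definition 1.2.*

## 6. Open questions

Our adversary reacts to the algorithm's choices, so Theorem 2.1 does not cover randomized greedy algorithms. Can they achieve $O(\log\alpha)$? The same question arises for algorithms with a reverse-delete phase, as in [2], and for greedy algorithms that may exceed the multiplicities by a constant factor, as in the bicriteria result of [12]. Finally, we do not know whether $\sup_m\rho(\alpha,m)=\alpha+O(1)$.
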